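# Hidden Confounding Leaves Two Candidates for the Extreme Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme treatment effect (ETE) is the change that a treatment causes in the tail index of an outcome. We study it without unconfoundedness, instruments or a model for treatment assignment. We assume second-order Pareto tails and a tail version of rank similarity. Under a very weak overlap condition, at most two values of the ETE are compatible with the observed law. Under strict overlap, we construct a confidence set that lies close to its own two endpoints for every data set. Let $r_n$ be the polynomial minimax rate of a randomized trial. One endpoint is then within $O(r_n^{1/4})$ of the ETE. This rate is minimax for a pair of estimates, whereas the minimax rate for one estimate is $1/\log n$. We also find the minimax rate in a model where confounding changes the observed tail index.

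## 1 Introduction

A treatment can help on average and still make severe outcomes more common. Aloui et al. (2026) measure this risk by the difference between the tail indices of the potential outcomes. They call it the extreme treatment effect (ETE), and its conditional version the CETE. Their analysis assumes *tail unconfoundedness*: given the covariates, assignment does not change the extreme value limit of a potential outcome. They caution that hidden causes of severe outcomes may violate this assumption.

We ask what can be learned when assignment depends on the outcomes in an unknown way. Looking at one arm at a time gives little. Even bounded selection can imitate a change of order $1/\log n$ in the tail index over the whole range of a sample.

Under rank similarity, however, the arms constrain each other. Severe cases missing from one arm must appear in the other. We show that this constraint removes all but a two-fold ambiguity. Write $r_n=n^{-\rho/(1+2\rho)}$, where $\rho$ is the second-order exponent of the tails.

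| Setting | Output | Optimal rate |
|---|---|---|
| Randomized trial (Hall and Welsh, 1984) | one estimate | $r_n$ |
| Hidden confounding with overlap | one estimate | $1/\log n$ |
| Hidden confounding with overlap | **two estimates** | $r_n^{1/4}$ |
| Confounding allowed for, but absent | valid interval | $r_n^{1/2}$ |
| Treatment probability of order $u^\kappa$ at upper rank $u$, $0<\kappa<\rho$ | one estimate | $r_n^{1-\kappa/\rho}$ |

The third row is our main result. It follows from a deterministic inequality for our confidence set:
$$
(\text{distance of any of its points to the nearer endpoint})\times(\text{diameter})^3\le Cr_n .
$$

**Motivating Example.** Physicians prescribe a drug according to frailty, which is not recorded. The outcome is a heavy-tailed biomarker, and the drug preserves the ordering of patients. Sensitivity analysis for the average effect typically leaves a whole interval of possible values, however large the study. For the ETE, the data rule out everything except small neighborhoods of the two ends. Domain knowledge is needed only to choose between them.

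**Related Work.** Zhang (2018), Deuber et al. (2024) and Wang et al. (2026) estimate extreme quantile effects under unconfoundedness. Sasaki and Wang (2024) allow endogeneity when an instrument or a discontinuity identifies the counterfactual laws. Extremes are used for identification by D'Haultfœuille and Maurel (2013) when the selection probability has a limit, by Wang and Miao (2024) with light-tailed additive errors, and by Bodik and Thams (2026) as a source of quasi-exogenous variation. Uehara (2026) notes that tail indices are robust to covariate imbalance.

The closest minimax result we know is that of Ma et al. (2024). They obtain logarithmic rates for a Gaussian mean under bounded outcome-dependent missingness. Our $1/\log n$ benchmark is the Pareto analogue, and our confidence set adapts their minimum Kolmogorov distance idea to two coupled tails.

Rank similarity and the balance equation (1) below come from Chernozhukov and Hansen (2005), who solve it with an instrument. Distributional shape replaces an instrument in the normal Roy model of Heckman and Honoré (1990), where the selection rule is specified. Lists of estimates were studied by Balcan et al. (2008) and Charikar et al. (2017). Our lower bounds modify a law beyond a threshold, as in Hall and Welsh (1984), and cancel Taylor coefficients, as in the theory of finite mixtures (Heinrich and Kahn, 2018). To our knowledge, the two-point identification theorem and the polynomial rates under unmodeled selection are new.

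## 2 Background

Fix constants $\rho,K>0$, $M>1$ and $\eta\in(0,1/2)$.

### 2.1 Causal inference

Let $T\in\{0,1\}$ be the treatment. The potential outcomes $Y_0,Y_1$ are positive, with continuous survival functions $S_0,S_1$. We observe $n$ independent copies of $(T,Y)$, where $Y=Y_T$. The *upper rank* $V_t=S_t(Y_t)$ is uniform on $(0,1)$, and small ranks are extreme.

**Assumption 2.1 (Tail Rank Similarity).** For $0<u\le1/4$,
$$|P(T=1,V_1\le u)-P(T=1,V_0\le u)|\le Ku^{1+\rho}.$$

This holds in a randomized trial. It holds for every assignment mechanism when treatment preserves ranks, and more generally when $V_0$ and $V_1$ have the same law given $T$. Its version given covariates is weaker than conditional unconfoundedness.

Define the *selection function* and its integrals by
$$w(u)=P(T=1\mid V_1=u),\qquad W_1(u)=\int_0^uw,\qquad W_0(u)=u-W_1(u).$$

**Assumption 2.2 (Latent Overlap).** $\eta\le w\le1-\eta$.

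This is a bounded-bias condition of the kind used in sensitivity analysis (Rosenbaum, 1987). The function $w$ need not be continuous or monotone, and need not have a limit at zero.

### 2.2 Extreme value theory

We use the standard second-order condition for heavy tails.

**Assumption 2.3 (Hall Class).** For $t=0,1$ there are unknown $\sigma_t>0$ and $\xi_t\in[1/M,M]$ such that
$$|S_t(\sigma_tu^{-\xi_t})-u|\le Ku^{1+\rho},\qquad 0<u\le1/4 .$$

Thus $Y_t$ is in the Fréchet domain of attraction with shape parameter $\xi_t$. The observed arms need not be in any domain of attraction.

## 3 Theoretical Framework

We first treat identification and then estimation. Proofs are in the appendix.

### 3.1 Problem setup

The ETE is $\tau=\xi_1-\xi_0$. Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–2.3. Write
$$G_t(y)=P(T=t,\,Y>y),\qquad u_n=n^{-1/(1+2\rho)},\qquad r_n=u_n^\rho ,$$
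and let $\hat G_t$ be the empirical version of $G_t$. Note that $nu_nr_n^2=1$.

**Definition 3.1 (List Error).** The error of estimators $\hat\tau_1,\dots,\hat\tau_k$ is $\min_j|\hat\tau_j-\tau|$.

### 3.2 Mathematical Motivation

**Lemma 3.2 (Balance).** Under Assumptions 2.1 and 2.3, the functions $H_t(u)=G_t(\sigma_tu^{-\xi_t})$ satisfy $|H_t(u)-W_t(u)|\le2Ku^{1+\rho}$ for $u\le1/4$. Hence
$$G_1(\sigma_1u^{-\xi_1})+G_0(\sigma_0u^{-\xi_0})=u+O(u^{1+\rho}).\tag{1}$$

The selection function does not appear in (1). Each candidate parameter imposes one linear relation on the two functions $G_0,G_1$. Two such relations can hold together. Three force a determinant of exponentials to nearly vanish. We show that this determinant has zeros of order at most four, which is the source of the exponent $1/4$.

### 3.3 Identifiability without tail unconfoundedness

For identification, Assumption 2.2 can be weakened to
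$$W_t(u)/u^{1+\rho}\to\infty\quad\text{as }u\to0,\qquad t=0,1.\tag{2}$$
Either arm may now vanish from the tail at a polynomial rate, so tail unconfoundedness may fail.

**Theorem 3.3 (Two Candidates).** Fix $\rho$ and the law of $(T,Y)$. Consider all compatible laws that satisfy (2) and Assumptions 2.1 and 2.3 for some $K,M$. Among them, $(\xi_0,\xi_1)$ takes at most two values.

Section 5 shows that two values can occur and that the exponent in (2) cannot be increased.

### 3.4 Estimation of the ETE and CETE

**Definition 3.4 (Balance Set).** Fix $\alpha\in(0,1)$ and put $z=2K+\sqrt{8/\alpha}$. Call $\tilde\theta=(\tilde\sigma_0,\tilde\xi_0,\tilde\sigma_1,\tilde\xi_1)$, with $\tilde\sigma_t>0$ and $\tilde\xi_t\in[1/M,M]$, *feasible* if there is a measurable $\tilde w:(0,u_n)\to[\eta,1-\eta]$ whose integrals satisfy
$$\max_{t=0,1}\ \sup_{0<u\le u_n}\big|\hat G_t(\tilde\sigma_tu^{-\tilde\xi_t})-\tilde W_t(u)\big|\le z\,u_nr_n .$$
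Let $\hat{\mathcal T}$ be the set of values $\tilde\xi_1-\tilde\xi_0$ over feasible parameters. Let $\hat\tau_-$ and $\hat\tau_+$ be its infimum and supremum, both zero if it is empty.

**Theorem 3.5 (Main Result).** There are $C$ and $n_0$, depending only on $\rho,K,M,\eta,\alpha$, such that the following hold for $n\ge n_0$.

(a) For every $P\in\mathcal P$, $\tau\in\hat{\mathcal T}$ with probability at least $1-\alpha$.

(b) For every data set, $\hat\tau_+-\hat\tau_-\le C/\log n$, and every $\tilde\tau\in\hat{\mathcal T}$ satisfies
$$\min(\tilde\tau-\hat\tau_-,\ \hat\tau_+-\tilde\tau)\,(\hat\tau_+-\hat\tau_-)^3\le Cr_n .$$
In particular, the pair $(\hat\tau_-,\hat\tau_+)$ has error at most $(Cr_n)^{1/4}$ with probability at least $1-\alpha$, uniformly over $\mathcal P$.

(c) Suppose $P\in\mathcal P$ and $|W_1(u)-\pi u|\le Ku^{1+\rho}$ for a constant $\pi$, as in a randomized trial. Then $\hat\tau_+-\hat\tau_-\le Cr_n^{1/2}$ with probability at least $1-\alpha$.

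By (b), if the diameter is at least a power of $1/\log n$, one endpoint attains the randomized-trial rate up to logarithms.

**Theorem 3.6 (Lower Bounds).** Put $e_{n,1}=1/\log n$, $e_{n,2}=r_n^{1/4}$, and $e_{n,k}=r_n^{1/3}$ for $k\ge3$. For each fixed $k$ and $\alpha$ there is $c>0$ such that, for large $n$:

(a) Any $k$ estimators have error above $c\,e_{n,k}$ with probability at least $1/(2k+2)$ under some $P\in\mathcal P$.

(b) If Assumption 2.1 is dropped, (a) holds with $1/\log n$ in place of $e_{n,k}$.

(c) There is a randomized trial in $\mathcal P$ under which every interval with coverage $1-\alpha$ over $\mathcal P$ is longer than $cr_n^{1/2}$ with probability at least $1-3\alpha$.

The laws used in (a) preserve ranks and are tail unconfounded. Tail unconfoundedness therefore cannot by itself give any single estimator a uniform polynomial rate.

We next turn to a model in which tail unconfoundedness fails. Let $\mathcal Q_\kappa$ be defined by Assumptions 2.1 and 2.3 and
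$$\eta u^\kappa\le w(u)\le u^\kappa/\eta .\tag{3}$$
Here $G_1(y)\asymp y^{-(1+\kappa)/\xi_1}$, so the treated arm shows the wrong tail index.

**Theorem 3.7 (Vanishing Overlap).** Fix $0<\kappa_0\le\kappa_1<\rho$. In Definition 3.4, require instead that $\tilde w$ satisfy (3) with some exponent in $[\kappa_0,\kappa_1]$. Let $\hat\tau$ be any point of the resulting set. For large $n$, all $\kappa\in[\kappa_0,\kappa_1]$ and all $P\in\mathcal Q_\kappa$,
$$P\big(|\hat\tau-\tau|\le Cr_n^{1-\kappa/\rho}\big)\ge1-\alpha .$$
Conversely, even if $\kappa$ is known, every estimator has error above $cr_n^{1-\kappa/\rho}$ with probability at least $1/4$ under some $P\in\mathcal Q_\kappa$.

Finally, suppose covariates $X\in\mathbb R^d$ are observed, and let $\tau(x)=\xi_1(x)-\xi_0(x)$ be the CETE.

**Corollary 3.8 (CETE).** Suppose the law given $X=x$ belongs to $\mathcal P$ for every $x$. Suppose $\log\sigma_t(x)$ and $\xi_t(x)$ are within $K\|x-x_0\|^\beta$ of their values at $x_0$, and $P(\|X-x_0\|\le h)\ge h^d/K$ for small $h$. Put
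$$r=\big(n^{-1}(\log n)^{d/\beta}\big)^{1/(2+1/\rho+d/\beta)},\qquad h=(r/\log n)^{1/\beta}.$$
Apply Definition 3.4 to the units within distance $h$ of $x_0$, with $(r^{1/\rho},r)$ in place of $(u_n,r_n)$ and a large enough constant $z$. For large $n$, one endpoint is within $Cr^{1/4}$ of $\tau(x_0)$ with probability at least $1-\alpha$.

This uses one outcome per individual and no regularity of assignment in $x$.

## 4 Computational Method

For a candidate $\tilde\theta$, compute the pseudo-ranks $(Y_i/\tilde\sigma_{T_i})^{-1/\tilde\xi_{T_i}}$ and sort those below $u_n$. Feasibility asks for a path $\tilde W_1$ that starts at zero, has slope in $[\eta,1-\eta]$, and stays in a tube determined by the two empirical counts.

The constraints are linear between consecutive pseudo-ranks. It is therefore enough to impose their one-sided limits at these points and at $0$ and $u_n$. The values that the path can reach form an interval, which is updated in one pass. The endpoints $\hat\tau_\pm$ then require a four-dimensional search. This search must be global, since the feasible set can be disconnected.

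## 5 Examples

Both examples use one construction. Take an observed law whose arms have positive densities on a half-line. Take $w:(0,1)\to(0,1)$ with $\int w=P(T=1)$. Let $V$ be uniform, let $P(T=1\mid V)=w(V)$, and set $Y_t=G_t^{-1}(W_t(V))$. This law preserves ranks and reproduces the observed law. Only the behavior of $w$ near zero matters below.

**Identical arms and opposite effects.** Fix $1<b<1+\rho$. Let $g(v)=\sum_{k\ge0}(-1)^kv^{b^k}$, a series studied by Hardy (1907). It satisfies $g(v)+g(v^b)=v$, and $0<g'<1$ near zero. Suppose $G_0=G_1$, with common value $g(1/y)$ for large $y$.

Choosing $w=g'$ near zero gives $Y_1=V^{-1}$ and $Y_0=V^{-b}$ for small $V$, and (2) holds. Thus $\tau=1-b$. Exchanging the arms gives $\tau=b-1$. By Theorem 3.3, these are the only possible values.

**Sharpness of (2).** Let $G_t(y)=1/(2y)$ for $y\ge1$, and choose $w(u)=u^{b-1}$ near zero. For small $V$,
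$$Y_1=\frac{b}{2V^b},\qquad Y_0=\frac1{2(V-V^b/b)} .$$
Assumption 2.3 holds whenever $b\ge1+\rho$, and $\tau=b-1$. Since $W_1(u)\asymp u^b$, any larger exponent in (2) admits a continuum of effects.

## 6 Conclusions

Under tail rank similarity, unmodeled confounding leaves at most two candidates for the ETE. With latent overlap, the ends of one confidence set locate the effect at the optimal rate for a pair, $n^{-\rho/(4+8\rho)}$. The logarithmic difficulty of point estimation comes entirely from the choice between them.

**Limitations.** We treat heavy tails only. Assumption 2.1 excludes selection on individual changes of rank. The procedure needs valid bounds $\rho,K,M,\eta$. In Theorems 3.3 and 3.7, $\rho$ is part of the identifying assumptions, and the first example shows that overstating it can mislead. The constant in Theorem 3.5(b) comes from a compactness argument and is not explicit. The rates are slow, and we report no numerical experiments. We have not determined the optimal rate for three or more estimates, or for the CETE.

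# Appendix

## A Causal Inference Proofs

### A.1 Proof of Lemma 3.2

Up to a null set, $\{Y_t>y\}=\{V_t\le S_t(y)\}$. Since $V_t$ is uniform, Assumption 2.3 puts $H_t(u)$ within $Ku^{1+\rho}$ of $P(T=t,V_t\le u)$. For $t=1$ this probability is $W_1(u)$. For $t=0$ it is $u-P(T=1,V_0\le u)$, which is within $Ku^{1+\rho}$ of $W_0(u)$. ∎

### A.2 Proof of Theorem 3.3

Every compatible law has $H_0+H_1=u+O(u^{1+\rho})$ and $H_t/u^{1+\rho}\to\infty$. Say it has *type $t$* if $H_t(u)=O(u^{1+c})$ for some $c>0$, and *type $*$* if this holds for neither arm. No law has both type 0 and type 1.

For two compatible laws,
$$\tilde H_t(u)=H_t(a_tu^{b_t}),\qquad a_t>0,\quad b_t=\tilde\xi_t/\xi_t .$$
If $b_t\ne1$, one of the two laws has type $t$. So all laws of type $*$ have the same indices.

Suppose both laws have type 1. Then $b_0=1$, and $H_0(u)\sim u\sim\tilde H_0(u)$ gives $a_0=1$. Hence, for small $u$,
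$$H_1(a_1u^{b_1})=H_1(u)+O(u^{1+\rho})\ge H_1(u)/2 .$$
We may assume $b_1\ge1$. If $b_1>1$, iterate $v_{k+1}=a_1v_k^{b_1}\le v_k/4$ from a small $v_0$. This gives $0<2^{-k}H_1(v_0)\le H_1(v_k)\le2\cdot4^{-k}v_0$ for all $k$, which is impossible. So all laws of type 1 have the same indices. The same holds for type 0.

It remains to show that the three types cannot coexist. Let $H$ have type $*$ and $\tilde H$ type 1. Then $b_0=1$ and $H_0(a_0u)=u-\tilde H_1(u)+O(u^{1+\rho})$. Therefore
$$H_0(v)=c_0v-D_0(v),\qquad D_0(v)=o(v),\quad D_0(v)/v^{1+\rho}\to+\infty .$$
A law of type 0 gives the same form for $H_1$, with $c_1$ and $D_1$. Adding yields $c_0+c_1=1$ and $D_0+D_1=O(v^{1+\rho})$, a contradiction. ∎

## B Theoretical Analysis of the Balance Equation

**Definition B.1.** Let $g_0,g_1$ be non-increasing functions on $\mathbb R$. An *$r$-fit* is a pair $(p,q)$ of increasing affine maps for which some measurable $w:[0,\infty)\to[\eta,1-\eta]$ satisfies, for all $l\ge0$,
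$$\Big|g_1(p(l))-\int_l^\infty w(x)e^{-x}dx\Big|\le r,\qquad\Big|g_0(q(l))-\int_l^\infty(1-w(x))e^{-x}dx\Big|\le r .$$
The *distance* between two fits is $|\log(p'/\tilde p')|+|\log(q'/\tilde q')|$.

**Proposition B.2.** There are $C,r_0>0$, depending only on $\eta$, such that for $r\le r_0$:

(i) Two $r$-fits have distance at most $C/\log(1/r)$.

(ii) If one of them has constant $w$, their distance is at most $C\sqrt r$.

(iii) The smallest and largest pairwise distances of three $r$-fits satisfy $d_{\min}d_{\max}^3\le Cr$.

We begin with a finite-dimensional lemma. For affine $F$, put $|F|=|F(0)|+|F'|$, and add these norms for a pair. For smooth $f$, put $\|f\|=\max_{0\le k\le4}|f^{(k)}(0)|$.

**Lemma B.3.** For $j=2,3$, let $\vartheta_j=(A_j,B_j)$ be a sequence of pairs of affine functions converging to $\vartheta_j^*$. Suppose that $\vartheta_3^*\notin\{0,\vartheta_2^*\}$ and that the four limiting slopes are not all zero. Put
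$$D=(e^{A_2}-1)(1-e^{-B_3})-(e^{A_3}-1)(1-e^{-B_2}),$$
$$m=\min_{F\in\{A,\,B,\,A+B\}}\big(|F_2|+|\vartheta_2||F_3|\big).$$
Then $\|D\|\gtrsim m$ along a subsequence.

*Proof.* We may assume $m>0$.

Consider a nonzero $f=\sum_iP_i(s)e^{\lambda_is}$ with distinct real $\lambda_i$ and nonzero polynomials $P_i$. It solves a linear differential equation of *order* $\sum_i(\deg P_i+1)$. If the order is at most five, then $\|f\|>0$. If the order is six and $\|f\|=0$, uniqueness of solutions makes $f$ a multiple of the sum of residues of $e^{zs}/\prod_i(z-\lambda_i)^{\deg P_i+1}$. With six simple exponents, its coefficients then alternate in sign. With three double exponents, its leading coefficients have the same sign.

We deduce the following fact.

(∗) Let $\gamma_1,\gamma_2,\gamma_3$ be distinct affine functions whose slopes are not all equal. Let $P_1,P_2,P_3$ be affine, not all zero, with $\sum P_i=0$. Then $f=\sum P_ie^{\gamma_i}$ has $\|f\|>0$.

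If the slopes are distinct, $\|f\|=0$ would force the $P_i'$ to be nonzero and of one sign, although they sum to zero. If, say, $\gamma_1'=\gamma_2'$, then $f=(P_1+cP_2)e^{\gamma_1}+P_3e^{\gamma_3}$ with $c\ne1$. This is nonzero and has order at most four. So (∗) holds.

Now put $N_j=-B_j$, so that
$$-D=\det\begin{pmatrix}1&1&1\\1&e^{A_2}&e^{N_2}\\1&e^{A_3}&e^{N_3}\end{pmatrix}.$$
Permuting the columns and dividing each row by its first entry permutes $A$, $N$ and $A-N$ up to sign. It changes $\|D\|$ and $m$ by bounded factors. So if two limiting columns are proportional, we may assume $A_2^*=A_3^*=0$. There are four cases.

*Case 1: $\vartheta_2^*\ne0$ and no two limiting columns are proportional.* The limit $D^*$ has three positive and three negative exponential terms. The slopes of the positive terms have the same sum as those of the negative terms. This rules out six distinct slopes with alternating signs. Since $m$ is bounded, it suffices to prove $D^*\not\equiv0$.

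Suppose $D^*\equiv0$ and group the terms by slope. Each group sums to zero. A single group would force all four limiting slopes to vanish. Two groups of three, with slopes $\lambda\ne\lambda'$, would give $2\lambda+\lambda'=\lambda+2\lambda'$. So some group consists of two terms that cancel, and a $2\times2$ minor vanishes identically.

After permuting and rescaling rows and columns, this means $A_2^*=0$. Then $(e^{A_3^*}-1)(e^{N_2^*}-1)\equiv0$. So two columns or two rows are proportional, which is excluded.

*Case 2: $\vartheta_2^*=0$ and no two limiting columns are proportional.* A subsequence of $D/|\vartheta_2|$ converges to a function as in (∗), with exponents $0,A_3^*,N_3^*$. Also $m\lesssim|\vartheta_2|$.

*Case 3: $\vartheta_2^*\ne0$ and $A_2^*=A_3^*=0$.* A subsequence of $D/(|A_2|+|A_3|)$ converges to a function as in (∗), with exponents $0,N_2^*,N_3^*$. Also $m\lesssim|A_2|+|A_3|$.

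*Case 4: $\vartheta_2^*=0$ and $A_3^*=0$.* Here $N_3^*$ has nonzero slope. Put $\omega=|A_2|+|A_3||N_2|\gtrsim m$. A subsequence of $D/\omega$ converges to $P(e^{N_3^*}-1)+Q$, where $\deg P\le1$, $\deg Q\le2$ and $(P,Q)\ne0$. This function is nonzero and has order at most five. ∎

### Proof of Proposition B.2

**Step 1: Localization.** Put $L=\log(\eta/(2r))$ and $\Lambda=\log(4/\eta)$. Every fit satisfies $\frac\eta2e^{-l}\le g_1(p(l))\le e^{-l}$ on $[0,L]$. For two fits, monotonicity of $g_1$ gives $\tilde p(l)<p(l+\Lambda)$ on $[0,L-\Lambda]$. By symmetry, and by the same argument for $g_0$,
$$|p^{-1}\tilde p(l)-l|\le\Lambda,\quad|q^{-1}\tilde q(l)-l|\le\Lambda\qquad\text{for }\Lambda\le l\le L-\Lambda.\tag{4}$$
These maps are affine, so (i) follows.

Choose one fit as the *reference*. Composing $g_1,g_0$ with its maps turns it into the pair of identity maps. Let $w$ be its selection function. For another fit $(p,q)$, the four defining inequalities give
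$$\Big|\int_{p(l)}^lw(x)e^{-x}dx-\int_l^{q(l)}(1-w(x))e^{-x}dx\Big|\le4r\tag{5}$$
whenever $l,p(l),q(l)\ge0$.

If $w\equiv\pi$, this says $\pi e^{l-p(l)}+(1-\pi)e^{l-q(l)}=1+O(r)$ on $[\Lambda,\Lambda+2]$. A second difference gives $(1-p')^2+(1-q')^2\lesssim r$. This proves (ii).

**Step 2: Rescaling.** Suppose (iii) fails. Then there is a sequence of triples with $r\to0$ and $d_{\min}d_{\max}^3/r\to\infty$. Put $\varepsilon=d_{\max}$, which tends to zero by (i). We pass to subsequences freely.

Move the origin of $l$ to a large fixed multiple of $\Lambda$. Then (4) and (5), the latter with error $O(r)$, hold on a fixed window around zero. We choose the multiple so that this window contains all supports in Steps 4 and 5. Those supports are bounded by an absolute multiple of $\Lambda$.

With fit 1 as the reference, write
$$p_j(l)=l-A_j(\varepsilon l),\qquad q_j(l)=l+B_j(\varepsilon l),\qquad\vartheta_j=(A_j,B_j),\qquad\vartheta_1=0 .$$
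The $\vartheta_j$ are bounded, so we may assume that they converge. The three limits do not all have the same slopes. Changing the reference to fit $k$ subtracts $\vartheta_k^*$ from each limit. We can therefore label the fits so that Lemma B.3 applies.

Put $|F|_\varepsilon=\sup_{|l|\le1}|F(\varepsilon l)|\le|F|$ and $\delta_j=|A_j|_\varepsilon+|B_j|_\varepsilon$ for $j=2,3$. Then
$$\delta_j\gtrsim d_{\min}\gg r,\qquad\delta_2+\delta_3\gtrsim\varepsilon,\qquad\varepsilon|\vartheta_2|\gtrsim d_{\min}.\tag{6}$$
By (5) and the bounds on $w$, we have $B_j(\varepsilon l)=c_j(l)A_j(\varepsilon l)+O(r)$ for $|l|\le1$, with $c_j(l)$ between two positive constants. So each of $|A_j|_\varepsilon$, $|B_j|_\varepsilon$ and $|A_j+B_j|_\varepsilon$ is $\gtrsim\delta_j$. Hence
$$m\gtrsim|\vartheta_2|(\delta_2+\delta_3).\tag{7}$$

**Step 3: An averaged equation.** Fix $j\in\{2,3\}$ and drop the index. For $v\in[0,1]$ define
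$$Z_v=-A+v(A+B),\qquad\lambda_v=1+\varepsilon Z_v',\qquad J=A+B+\varepsilon(AB'-A'B),$$
$$(\mathcal Mh)(l)=\int_0^1h\big(l+Z_v(\varepsilon l)\big)\frac{dv}{\lambda_v}.$$
Since $AB'-A'B$ is constant, $J$ is affine and $|J|_\varepsilon\lesssim\delta$. Direct expansion gives $J(s+\varepsilon Z_v(s))=\lambda_v(A+B)(s)$. Therefore
$$\mathcal M[J(\varepsilon\,\cdot)f](l)=\int_{p(l)}^{q(l)}f,$$
and (5) becomes
$$\mathcal M\big[J(\varepsilon x)w(x)e^{-x}\big](l)=e^{-l}\big(1-e^{-B(\varepsilon l)}\big)+O(r).\tag{8}$$

Next, $\mathcal M[e^{-x}f(\varepsilon x)](l)=e^{-l}(\mathcal Af)(\varepsilon l)$, where
$$(\mathcal Af)(s)=\int_0^1e^{-Z_v(s)}f\big(s+\varepsilon Z_v(s)\big)\frac{dv}{\lambda_v}.$$
In particular, $\mathcal AJ=e^A-e^{-B}$.

Let $\Pi$ denote Taylor truncation at zero to degree five. Put $\mu(s)=\int_0^1e^{-Z_v(s)}dv$, so that $\mu(0)\ge e^{-\Lambda}$. On polynomials of degree at most five, $\Pi\mathcal A$ is within $O(\varepsilon)$ of $f\mapsto\Pi(\mu f)$. It therefore has an inverse $\mathcal I$ within $O(\varepsilon)$ of $f\mapsto\Pi(f/\mu)$.

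Define $a=\mathcal I\Pi(e^A-1)$ and $b=\mathcal I\Pi(1-e^{-B})$. Then $a+b=J$. Coefficient by coefficient,
$$\begin{aligned}
a&=\Pi\frac{e^A-1}{\mu}+O(\varepsilon|A|),\qquad b=\Pi\frac{1-e^{-B}}{\mu}+O(\varepsilon|B|),\\
J&=\Pi\frac{e^A-e^{-B}}{\mu}+O(\varepsilon|A+B|).
\end{aligned}\tag{9}$$
Set $h(x)=e^{-x}\big(J(\varepsilon x)w(x)-b(\varepsilon x)\big)$. By (8) and Taylor's theorem, on the window,
$$h=O(|\vartheta|),\qquad\mathcal Mh=O(r+\varepsilon^6|\vartheta|).\tag{10}$$

**Step 4: Undoing the average.** Since $w$ may oscillate, $h$ need not be small pointwise. We bound it against suitable test functions.

Call a sequence of smooth functions *tame* if its supports are uniformly bounded and so is each derivative. Let $\nu$ be the law of $Z_v(0)$ for uniform $v$. It is supported in $[-\Lambda,\Lambda]$. Let $\mathcal J_k$ consist of the sequences $\nu^{*k}*\chi$ with $\chi$ tame.

We have $\mathcal J_k\subset\mathcal J_{k-1}$. Differentiation preserves $\mathcal J_k$, as does convolution with measures of bounded variation and support. Multiplication by $x$ maps $\mathcal J_k$ into $\mathcal J_{k-1}$, because
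$$x(\nu^{*k}*\chi)=\nu^{*(k-1)}*\big(k(x\nu)*\chi+\nu*(x\chi)\big).$$
We claim that
$$\int\psi h=O(r+\varepsilon^6|\vartheta|)\qquad\text{for }\psi\in\mathcal J_{11}.\tag{11}$$

For tame $\phi$, expanding the adjoint of $\mathcal M$ in $\lambda_v-1$ gives
$$(\mathcal M^*\phi)(x)=\int_0^1\phi\Big(\frac{x-Z_v(0)}{\lambda_v}\Big)\frac{dv}{\lambda_v^2}=\sum_{k=0}^5\varepsilon^k(\nu_k*\mathcal L_k\phi)(x)+O(\varepsilon^6).$$
Here $\nu_k$ is the image of $(Z_v')^kdv$ under $v\mapsto Z_v(0)$, and $\mathcal L_k$ is a fixed polynomial of degree $k$ in $x\partial_x$. Also $\nu_0=\nu$, and $\mathcal L_0$ is the identity.

Choose $\phi_i\in\mathcal J_{10-2i}$, for $i=0,\dots,5$, with
$$\nu*\phi_0=\psi,\qquad\nu*\phi_i=-\sum_{k=1}^i\nu_k*\mathcal L_k\phi_{i-k}\quad(i\ge1).$$
This is possible by induction, since the $k$th summand lies in $\mathcal J_{10-2i+k}\subset\mathcal J_{11-2i}$. Then $\phi=\sum\varepsilon^i\phi_i$ is tame, and $\mathcal M^*\phi=\psi+O(\varepsilon^6)$ with bounded support. So $\int\psi h=\int\phi\,\mathcal Mh+O(\varepsilon^6|\vartheta|)$, and (10) proves (11).

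**Step 5: Eliminating the selection function.** Restore the index $j$, and write $\nu_{(j)}$ for the measure $\nu$ of fit $j$. The polynomial
$$\Delta=J_2b_3-J_3b_2=a_2b_3-a_3b_2$$
has degree at most six and satisfies
$$e^{-x}\Delta(\varepsilon x)=J_3(\varepsilon x)h_2(x)-J_2(\varepsilon x)h_3(x).$$
Let $\bar\nu=\nu_{(2)}^{*12}*\nu_{(3)}^{*12}$ and $\psi=\bar\nu*\chi$, where $\chi$ is a fixed smooth function supported in $[-1,1]$. Both $\psi$ and $x\psi$ lie in $\mathcal J_{11}$ for both fits. By (11), $|J_j|_\varepsilon\lesssim\delta_j$ and $\delta_2\le|\vartheta_2|$,
$$\int\psi(x)e^{-x}\Delta(\varepsilon x)\,dx=O\big((\delta_2+\delta_3)r+\varepsilon^6|\vartheta_2|\big).$$
On polynomials of degree at most six, the map $P\mapsto\int e^{-y}P(\cdot+y)\,\bar\nu(dy)$ is triangular. Its entries are bounded and its diagonal is at least $e^{-24\Lambda}$. Seven fixed choices of $\chi$ therefore control all coefficients of $x\mapsto\Delta(\varepsilon x)$. Thus
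$$\varepsilon^4\|\Delta\|\lesssim(\delta_2+\delta_3)r+\varepsilon^6|\vartheta_2|.\tag{12}$$

**Step 6: Conclusion.** Insert (9) into the two expressions for $\Delta$. This bounds $\|\Delta-D/(\mu_2\mu_3)\|$ by a constant times each of
$$\varepsilon\big(|A_2||B_3|+|A_3||B_2|\big),\qquad\varepsilon\big(|A_2+B_2||B_3|+|A_3+B_3||B_2|\big).$$
The first is $O(\varepsilon(|F_2|+|\vartheta_2||F_3|))$ for both $F=A$ and $F=B$. The second has this order for $F=A+B$. So the difference is $O(\varepsilon m)$.

Lemma B.3 and (7) now give $\|\Delta\|\gtrsim|\vartheta_2|(\delta_2+\delta_3)$. Substitute this in (12) and divide by $\delta_2+\delta_3\gtrsim\varepsilon$:
$$\varepsilon^4|\vartheta_2|\lesssim r+\varepsilon^5|\vartheta_2| .$$
Hence $\varepsilon^4|\vartheta_2|\lesssim r$. By (6), $d_{\min}d_{\max}^3\lesssim r$, a contradiction. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3.5

Let $\hat H_t(u)=\hat G_t(\sigma_tu^{-\xi_t})$. For large $n$, $H_t(u_n)\le2u_n\le1/2$. As for any empirical distribution function, $(\hat H_t-H_t)/(1-H_t)$ is a martingale in $u$. Its variance at $u_n$ is at most $4u_n/n$. Doob's inequality and $nu_nr_n^2=1$ give
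$$\max_t\sup_{u\le u_n}|\hat H_t(u)-H_t(u)|\le\sqrt{8/\alpha}\;u_nr_n\tag{13}$$
with probability at least $1-\alpha$. By Lemma 3.2, the true parameter is feasible on this event. This proves (a).

Put $g_t(x)=\hat G_t(e^x)/u_n$ and $u=u_ne^{-l}$. Every feasible parameter gives a $zr_n$-fit
$$p(l)=\log\tilde\sigma_1+\tilde\xi_1(l-\log u_n),\qquad q(l)=\log\tilde\sigma_0+\tilde\xi_0(l-\log u_n).$$
The effects of two fits differ by at most $M$ times their distance. So Proposition B.2(i) bounds the diameter. To finish (b), apply part (iii) to a fit with effect $\tilde\tau$ and to fits whose effects approach $\hat\tau_-$ and $\hat\tau_+$.

In (c), we have $\pi\in[\eta,1-\eta]$. On the event (13), the true parameter is a $(z+K)r_n$-fit with $w\equiv\pi$. Part (ii) applies. ∎

### C.2 Proof of the upper bound in Theorem 3.7

On the event (13), both the true and the selected parameter are feasible. Use the coordinates of C.1, with $r=zr_n$. Take as the reference the one with the smaller exponent $\kappa_*\le\kappa$, and put $\omega=u_n^{\kappa_*}$. Then $w(x)\asymp\omega e^{-\kappa_*x}$, while $\omega\to0$ and $r/\omega\to0$ uniformly.

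Consider any fixed bounded range of $l\ge0$ and large $n$. With constants that do not depend on the range,
$$g_1(p(l))\lesssim\omega e^{-(1+\kappa_*)l}\lesssim g_1(l).$$
Also, $g_0(l)$ and $g_0(q(l))$ are both $e^{-l}(1+o(1))$. So there is a constant $\Lambda\ge1$ such that $p(l)\ge l-\Lambda$ and $|q(l)-l|\le1$ for $l\ge\Lambda$ in the range. Inequality (5) did not use the bounds on $w$. It gives
$$|q(l)-l|\asymp\omega e^{-\kappa_*l}\min(1,|p(l)-l|)$$
up to an additive error $O(re^l)$.

Let $a$ and $b$ be the suprema of $\min(1,|p(l)-l|)$ and $|q(l)-l|$ on $I=[\Lambda,\Lambda+1]$. The supremum norms of an affine function on $I$ and $I+L$ differ by a factor of at most $2L+1$. Therefore
$$\omega a\le C(b+r)\le C'(2L+1)^2e^{-\kappa_0L}\,\omega a+C_Lr .$$
A large fixed $L$ gives $a\lesssim r/\omega\to0$, and then $b\lesssim r$. So both slopes are $1+O(r/\omega)$, and $r/\omega\lesssim r_n^{1-\kappa/\rho}$. ∎

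### C.3 Proof of Corollary 3.8

Put $u=r^{1/\rho}$, so that $nh^dur^2=1$. For $\|x-x_0\|\le h$ and $v\le u$, define $\tilde v$ by
$$\sigma_t(x)\tilde v^{-\xi_t(x)}=\sigma_t(x_0)v^{-\xi_t(x_0)}.$$
Then $|\log(\tilde v/v)|\lesssim h^\beta\log(1/v)$. Hence $|\tilde v-v|\lesssim h^\beta u\log(1/u)\lesssim ur$. By Lemma 3.2,
$$G_t\big(\sigma_t(x_0)v^{-\xi_t(x_0)}\mid x\big)=W_t(v\mid x)+O(ur).$$
Average this over the ball. The averaged selection function still takes values in $[\eta,1-\eta]$.

With probability tending to one, the ball contains at least $nh^d/(2K)$ units. Given their number, the argument for (13) bounds the sampling error by $O(ur)$ with probability at least $1-\alpha/2$. So the parameter at $x_0$ is feasible for large $z$. Proposition B.2(iii) applies as in C.1. ∎

## D Proofs of the Lower Bounds

Let $\varphi(l)=e^{-l}$ for $l\ge\log2$ and $\varphi(l)=e^l/4$ otherwise. This is a density, and $\log\varphi$ is 1-Lipschitz. For $w:\mathbb R\to(0,1)$, define the law $P_w$ by
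$$L\sim\varphi,\qquad Y_0=Y_1=e^L,\qquad P(T=1\mid L)=w(L).$$
It satisfies Assumptions 2.1 and 2.3, with $\tau=0$.

Put $l_n=\log(1/u_n)$ and $I_n=[-2\log n,2\log n]$. Let $p,q$ be increasing affine maps that move each point of $I_n$ by at most $1/2$. Define
$$f_1=p'\cdot(w\varphi)\circ p,\qquad f_0=q'\cdot\big((1-w)\varphi\big)\circ q .$$
For $l\in I_n$ with $l\ge\log4$, we have $f_0+f_1=e^{-l}(1+R)$, where
$$R(l)=p'\,w(p(l))\,e^{l-p(l)}+q'\big(1-w(q(l))\big)e^{l-q(l)}-1 .$$

**Lemma D.1.** Let $\gamma\le K$. Suppose
$$|R(l)|\le\gamma e^{-\rho l}\ \text{ on }[\log4,l_n],\qquad|R(l)|\le\gamma r_n(1+l-l_n)^4\ \text{ on }[l_n,2\log n].$$
For large $n$ there is a rank-preserving law $P'$ that satisfies Assumption 2.3 with $(\xi_1,\xi_0)=(p',q')$. Its observed sample is within total variation distance $C\gamma+o(1)$ of that of $P_w$.

*Proof.* Let $Z$ have density $f_0+f_1$ on $[-2\log n,l_n]$ and $\varphi$ elsewhere, rescaled on $[-1,0]$ so that the total mass is one. Both $f_0+f_1$ and $\varphi$ are densities with mass $O(n^{-2})$ outside $I_n$. So the rescaling factor is $1+O(u_nr_n+n^{-2})$.

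Set $Y_1=e^{p(Z)}$ and $Y_0=e^{q(Z)}$. Let $P'(T=1\mid Z)$ equal $f_1/(f_0+f_1)$ on $I_n$ and $w$ elsewhere. For $l\ge\log4$, the first bound on $R$ gives $|P'(Z>l)-e^{-l}|\le\gamma e^{-(1+\rho)l}$. This is Assumption 2.3.

Transform each observation by $p^{-1}\circ\log$ in arm 1 and by $q^{-1}\circ\log$ in arm 0. Under $P_w$ the result has subdensities $f_t$, and under $P'$ it is $(T,Z)$. The squared Hellinger distance between these laws is at most
$$\int_{l_n}^{2\log n}R^2e^{-l}dl+O(u_n^2r_n^2+n^{-2})\le\frac{C\gamma^2+o(1)}n .$$
Tensorization proves the claim. ∎

If $w$ is uniformly close to $1/2$ and $p,q$ are uniformly close to the identity on $I_n$, then $P_w,P'\in\mathcal P$. From now on we use the coordinate $x=l-l_n$, in which $R$ has the same form. A bound $|R|\le c\,r_n(1+|x|)^4$ implies the hypothesis of the lemma with $\gamma=O(c)$.

### D.1 Proof of Theorem 3.6(a)

Suppose $k+1$ laws have effects more than $2\delta$ apart, and their samples are within total variation $1/(2k+2)$ of the first. A list of $k$ estimates is within $\delta$ of at most $k$ of these effects. So under the first law it misses some effect with probability at least $1/(k+1)$. Under the law with that effect, it misses with probability at least $1/(2k+2)$.

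It remains to construct such laws. We specify $w$ on $|x|\le4\log n$ and set $w=1/2$ elsewhere. All the resulting laws are therefore tail unconfounded.

**One estimate.** Let $F(y)=1/(1+e^{-y})$ and take
$$p(x)=e^{-\varepsilon}x,\qquad q(x)=e^\varepsilon x,\qquad w_\varepsilon(x)=e^x\sum_{i\ge0}F\big(\varepsilon(i+1)\big)\frac{(-x)^i}{i!}.\tag{14}$$
Comparing power series, and using $F(y)(e^y-e^{-y})=e^y-1$, shows that $R\equiv0$.

We can also write $w_\varepsilon(x)=\sum_iD_i(-x)^i/i!$, where $D_i$ is the $i$th forward difference of $j\mapsto F(\varepsilon(j+1))$ at zero. Since $|F|\le1$ on the strip $|\operatorname{Im}y|\le1$, Cauchy's estimate gives $|D_i|\le\varepsilon^ii!$. Hence $w_\varepsilon(x)=1/2+O(\varepsilon(1+|x|))$ for $\varepsilon|x|\le1/2$.

With $\varepsilon=c/\log n$ and $c$ small, Lemma D.1 gives two laws in $\mathcal P$ with effects $0$ and $-2\sinh\varepsilon$.

**Two estimates.** Take $\varepsilon=cr_n^{1/4}$ and $w(x)=\Omega(\varepsilon x)$, where
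$$\Omega(s)=D_0-\frac{D_1}{\varepsilon}s+\frac{D_2}{2\varepsilon^2}s^2+c_3s^3$$
and the bounded coefficient $c_3$ is chosen below. The first three coefficients extend smoothly to $\varepsilon=0$, with values $1/2$, $-1/4$ and $0$. The first law is $P_w$.

The second law uses the maps in (14). We have $\Omega(s)-w_\varepsilon(s/\varepsilon)=\tilde cs^3+O(s^4)$ with $\tilde c$ bounded. So, with $s=\varepsilon x$,
$$R=\tilde cs^3\big(e^{-4\varepsilon+x-p(x)}-e^{4\varepsilon+x-q(x)}\big)+O(s^4)=O\big(\varepsilon^4(1+|x|)^4\big).$$

For the third law, take $p(x)=x-A(\varepsilon x)$ and $q(x)=x+B(\varepsilon x)$ with $A,B$ affine. Fix $e^{A(0)}=1+\zeta$ for a small constant $\zeta>0$. As a function of $s$,
$$R=(1-\varepsilon A')\,\Omega(s-\varepsilon A)\,e^A+(1+\varepsilon B')\big(1-\Omega(s+\varepsilon B)\big)e^{-B}-1 .$$
We choose $(B(0),A',B',c_3)$ to cancel its Taylor coefficients of orders zero to three.

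At $\varepsilon=0$, put $a=A'-\frac12$ and $b=B'-\frac12$. The first three equations reduce to
$$e^{-B(0)}=1-\zeta,\qquad(1+\zeta)a=(1-\zeta)b,\qquad(1+\zeta)a^2+(1-\zeta)b^2=\tfrac12 .$$
They are solved by $(a,b)=(1-\zeta,\,1+\zeta)/(2\sqrt{1-\zeta^2})$. The fourth equation is linear in $c_3$, with coefficient $2\zeta$.

The Jacobian of the system is block triangular. Its $(a,b)$ block has determinant proportional to $(1-\zeta^2)(a+b)\ne0$, and its other diagonal entries are nonzero. The implicit function theorem gives a nearby solution for all small $\varepsilon$. For this solution, $R=O(\varepsilon^4x^4)$.

For small $c$ and $\zeta$, Lemma D.1 applies to both alternatives, and all three laws lie in $\mathcal P$. Their effects are
$$0,\qquad-(2+o(1))\,\varepsilon,\qquad-\big(1+(1-\zeta^2)^{-1/2}+o(1)\big)\,\varepsilon .$$
These are separated by a constant multiple of $r_n^{1/4}$.

**More estimates.** Take $c_3=0$ and $\varepsilon=cr_n^{1/3}$. Solve only the first three equations, for $k$ distinct small values of $\zeta$. Each solution has $R=O(\varepsilon^3|x|^3)$. Together with $P_w$, this gives $k+1$ laws whose effects are separated by a multiple of $\varepsilon$. ∎

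### D.2 Proof of Theorem 3.6(b) and (c)

For (b), let $|\varepsilon|\le c/\log n$, $L\sim\varphi$ and $Y_1=e^{(1+\varepsilon)L}$. Put
$$P(T=1\mid L)=\frac{(1+\varepsilon)\varphi((1+\varepsilon)L)}{2\varphi(L)}$$
on $I_n$, and $1/2$ elsewhere. Let $Y_0$ have the law of $e^L$ and be independent of $(T,L)$. For small $c$, Assumptions 2.2 and 2.3 hold, and $\tau=\varepsilon$. One observation is within total variation $O(n^{-2})$ of its law under $P_{1/2}$. Apply the argument of D.1 to $k+1$ equally spaced values of $\varepsilon$.

For (c), take $w\equiv1/2$ and the maps in (14), with $\varepsilon=c\sqrt{r_n}$. The first-order terms cancel, so $R=O(\varepsilon^2(1+|x|)^2)$. For small $c$, Lemma D.1 gives total variation at most $\alpha$. Under $P_{1/2}$, a valid interval then contains both $0$ and $-2\sinh\varepsilon$ with probability at least $1-3\alpha$. ∎

### D.3 Proof of the lower bound in Theorem 3.7

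Take $w(l)=\frac34P(L>l)^\kappa$, $p(x)=(1-\varepsilon)x$ and $q(x)=x$, with $\varepsilon=cr_n^{1-\kappa/\rho}$. Then
$$R=\tfrac34e^{-\kappa l}\big((1-\varepsilon)e^{(1+\kappa)\varepsilon x}-1\big)=O\big(c\,r_ne^{-\kappa x}(1+|x|)\big).$$
Since $\kappa<\rho$, Lemma D.1 applies with $\gamma=O(c)$. The density of $Z$ is $\varphi\,(1+o(1))$ and its selection function is $w\,(1+o(1))$, both uniformly. So $P_w$ and $P'$ belong to $\mathcal Q_\kappa$. Their effects differ by $\varepsilon$, and the argument of D.1 with $k=1$ completes the proof. ∎
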